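\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\bth}{\boldsymbol{\theta}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Short Proofs of Width Bounds for ReLU Networks\\ Approximating the Product Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Shapira proved that a ReLU network of bounded depth needs exponential width to approximate $\x \mapsto \prod_{j=1}^d x_j$ on $[-k,k]^d$ when $k>1$. We give a shorter, self-contained proof with a stronger bound, by restricting the product to a line on which it is exactly a parabola. We also give a one-page proof of his companion theorem, that one hidden layer of polynomial width suffices on the unit cube. There, the Fourier series of the triangle wave writes the product as an average of cosines, which we sample. The resulting network is accurate on all of $[-1,1]^d$, and its width is polynomial in both the dimension and the inverse accuracy.
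\end{abstract}

\section{Introduction}

A network with one hidden layer can approximate any continuous function on a cube, provided that it is wide enough \citep{pinkus}. How wide it must be depends on the target, and the answer can be exponential in the dimension even when a small deep network exists. A standard example for studying this difference is the product function
\begin{align*}
p_d(\x) := \prod_{j=1}^d x_j .
\end{align*}

\citet{shapira} found that its cost at bounded depth depends on the size of the cube. His main theorem (Theorem 1 there, stated formally as Theorem 3) is an exponential lower bound on $[-k,k]^d$ for $k>1$. Its proof restricts $p_d$ to the diagonal, passes to a subinterval where $t^d$ is strongly convex, and applies a lemma of Telgarsky. His second theorem (Theorem 5) is a polynomial upper bound on $[0,1]^d$. The argument for it starts from $p_d=\exp(\sum_j \ln x_j)$ and removes a hidden layer, using nine lemmas and a corollary. In both cases much of the work goes into estimates, so we ask:

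\begin{quote}
\emph{Can the two bounds be read off from exact identities for the product?}
\end{quote}

One identity suffices for each. We prove both theorems in full, in stronger forms:
\begin{itemize}
\item In Section \ref{sec:lower} we obtain the \textbf{exponential lower bound} from $p_d(kt,kt,k,\dots,k)=k^dt^2$. For $d\ge2$, a ReLU network with $L$ hidden layers of width $n$ and error below $\varepsilon$ on $[-k,k]^d$ satisfies
\begin{align*}
(n+1)^{2L} > \frac{k^d}{2\varepsilon}.
\end{align*}
The proof uses no derivatives, no convexity and no outside lemma.
\item In Section \ref{sec:upper} we obtain the \textbf{polynomial upper bound} by writing $p_d$ as the expected cosine of a random affine function. One hidden layer of $\OO(d^3\varepsilon^{-4}\ln(2d/\varepsilon))$ neurons suffices on $[-1,1]^d$. The only outside facts used are the Fourier series of $|\theta|$ and Hoeffding's inequality.
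\end{itemize}

\section{Preliminaries}

\subsection{ReLU Networks}

Let $\sigma(u)=\max\{u,0\}$, acting on vectors coordinate by coordinate. For $n,L\ge1$, the class $\M_n^L$ consists of the functions
\begin{align*}
A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_0:\RR^d\longrightarrow\RR,
\end{align*}
where the $A_\ell$ are affine and each of the $L$ hidden layers has at most $n$ neurons. The weights are unrestricted. The number to which a neuron applies $\sigma$ is its \textit{pre-activation}. Networks with $L=1$ are called \textit{shallow}.

\subsection{Approximation and Sampling}

A network $f$ \textit{$\varepsilon$-approximates} $g$ on a cube $K$ if $|f-g|<\varepsilon$ everywhere on $K$. The constants hidden in our upper bound on the width are absolute.

The upper bound uses two textbook facts. The first is the Fourier series of the triangle wave:
\begin{align}\label{eq:triangle}
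1-\frac{2|\theta|}{\pi}=\sum_{m\in\mathbb{Z},\ m\text{ odd}}\frac{4}{\pi^2m^2}\,e^{\mathrm{i}m\theta},\qquad |\theta|\le\pi .
\end{align}
The second is the inequality of \citet{hoeffding}: if $X_1,\dots,X_N$ are independent copies of a random variable $X\in[-1,1]$, then for every $u>0$,
\begin{align}\label{eq:hoeffding}
\PP\bigg(\Big|\frac1N\sum_{r=1}^N X_r-\EE X\Big|\ge u\bigg)\le 2e^{-Nu^2/2}.
\end{align}

\section{Related Work}

\textbf{Lower bounds from affine pieces.}
\citet{telgarsky} bounded the number of affine pieces of a univariate ReLU network by $(2n)^L$; the sharper count $(n+1)^L$ appears in \citet{serra}. \citet{liang}, \citet{yarotsky} and \citet{safran17} derived lower bounds by comparing such counts with the curvature of the target along a line. This method underlies Shapira's proof and ours. What we change is the line.

\textbf{The product function.}
\citet{lin} and \citet{rolnick} studied smooth activations, with the width held fixed as the error tends to zero. \citet{blanchard} approximated $p_d$ on $[0,1]^d$ with two hidden ReLU layers of polynomial width. Besides \citet{shapira}, the work closest to our lower bound is that of \citet{gonon}. The current version of their Theorem 1.4 gives an exponential lower bound at bounded depth on every cube $[a,b]^d$ with $\max\{|a|,|b|\}>1$, again through the piecewise affine structure of the network.

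\textbf{Removing a hidden layer.}
\citet{safran19} and \citet{venturi} turn two hidden layers into one by replacing the outer activation with a polynomial and expanding it. Shapira's upper bound follows this route, on which the exponent of $d$ grows as $\varepsilon$ decreases.

\textbf{Sampling ridge functions.}
Building a shallow network by sampling a Fourier representation is the method of \citet{barron}, based on an argument of Maurey. Barron's examples include positive definite functions and products. Our use of Hoeffding's inequality on a grid is that of \citet{rahimi}. It is also classical that the triangle wave is a characteristic function \citep[Chapter XV]{feller}. On the vertices $\{\pm1\}^d$, where $p_d$ is the parity function, \citet{ardeshir} represent it using sawtooth ridge functions. \citet{lee} gives explicit ReLU integral representations of general polynomials. Our contribution here is to observe that $p_d$, on the whole solid cube, is a characteristic function after an affine change of variables, so that sampling applies directly.

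\section{Exponential Width on Cubes Larger Than the Unit Cube}\label{sec:lower}

If two inputs move together and the others are held at $k$, the product is a parabola whose leading coefficient is exponentially large. A narrow network is affine on a fairly long piece of this line, and three points of that piece reveal the error.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $k>1$ and $\varepsilon>0$. If $f\in\M_n^L$ $\varepsilon$-approximates $p_d$ on $[-k,k]^d$, then
\begin{align}\label{eq:lower}
(n+1)^{2L}>\frac{k^d}{2\varepsilon}.
\end{align}
In particular, $n>C_1\,\varepsilon^{-\frac1{2L}}d^{\frac1{2L}}\exp(C_2\frac dL)$, where $C_2=\frac14\ln k$ and $C_1=\frac12\min\{1,C_2\}$.
\end{theorem}

\begin{proof}
Give the network the input $\x(t)=(kt,kt,k,\dots,k)$ for $t\in[-1,1]$, so that $p_d(\x(t))=k^dt^2$.

Suppose that the inputs to a hidden layer are affine in $t$ on some interval. Each pre-activation in that layer changes sign at most once there. Cut the interval at these points and keep the longest of the at most $n+1$ pieces. On that piece the outputs of the layer are affine too. Starting from $[-1,1]$ and doing this $L$ times, we find that $f(\x(t))$ is affine on some $[c-h,c+h]\subset[-1,1]$ with $h=(n+1)^{-L}$.

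An affine function has second difference zero, so the error $g(t)=k^dt^2-f(\x(t))$ satisfies
\begin{align*}
2k^dh^2=g(c+h)-2g(c)+g(c-h)<4\varepsilon .
\end{align*}
This is (\ref{eq:lower}). For the last assertion, $2n\ge n+1$ and $k^{d/2}\ge\frac d2\ln k$ give $(2n)^{2L}>C_2\,d\,\varepsilon^{-1}e^{2C_2d}$. Take $2L$-th roots and use $C_2^{1/(2L)}\ge\min\{1,C_2\}$.
\end{proof}

\subsection*{Discussion}

The last assertion of Theorem \ref{thm:lower} is Theorem 3 of \citet{shapira}. The condition $d\ge2$ is implicit there, and it is necessary because $p_1(x)=\sigma(x)-\sigma(-x)$. The explicit inequality at the end of his proof can be written as
\begin{align*}
(2n)^{2L}>\frac{T}{8\varepsilon},\qquad T=\binom d2\Big(\frac{k+1}2\Big)^{d-2}\Big(\frac{k-1}2\Big)^2 .
\end{align*}
Since $T$ is one term in the binomial expansion of $k^d=(\frac{k+1}2+\frac{k-1}2)^d$, inequality (\ref{eq:lower}) is stronger for every choice of the parameters.

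The simplification comes from constant curvature. On the diagonal the product is nearly flat around the origin, so one must select a region where it bends and bound its curvature there. On our line every interval of a given length has the same second difference, and neither step is needed.

The argument also covers the cubes $[a,b]^d$ of \citet{gonon}. Let $z$ be an endpoint of $[a,b]$ of largest absolute value, and use the line $(t,t,z,\dots,z)$ with $t\in[a,b]$. Then $h=\frac{b-a}{2}(n+1)^{-L}$, and the same three points give $(n+1)^{2L}>(b-a)^2|z|^{d-2}/(8\varepsilon)$.

\section{Polynomial Width With One Hidden Layer for Normalized Monomials}\label{sec:upper}

Dividing the product by $k^d$ removes the exponential factor from (\ref{eq:lower}). The normalized product has a natural network with two hidden layers, one for the logarithms and one for the exponential, but merging them is laborious. This suggests a different question:

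\begin{quote}
\emph{Is the normalized product already an average of functions of one linear form each?}
\end{quote}

It is, and this leads to the following theorem.

\begin{theorem}\label{thm:upper}
Let $d\ge1$, $k>0$ and $0<\varepsilon\le1$. Some $f\in\M_n^1$ with
\begin{align*}
n=\OO\big(d^3\varepsilon^{-4}\ln(2d/\varepsilon)\big)
\end{align*}
$\varepsilon$-approximates $k^{-d}p_d$ on $[-k,k]^d$.
\end{theorem}

Appendix \ref{app} contains the complete proof. It rests on the fact that the coefficients in (\ref{eq:triangle}) are nonnegative and sum to one. If the coordinates of $\W$ are drawn independently from this distribution, then
\begin{align}\label{eq:idea}
\prod_{j=1}^d x_j=\EE\cos\bigg(\frac\pi2\sum_{j=1}^d W_j(1-x_j)\bigg),\qquad \x\in[-1,1]^d .
\end{align}
A total mass of one is what prevents exponential growth when the $d$ series are multiplied.

\textbf{Proof Sketch.} Discard the rare large values of $\W$ in (\ref{eq:idea}). Replace the expectation by a sample mean. Then replace the cosine by its piecewise linear interpolant, which is a linear combination of ReLUs.

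\medskip
Restricting Theorem \ref{thm:upper} to $[0,k]^d$ gives Theorem 5 of \citet{shapira}, which asserts width $\mathrm{poly}(d)$ for each fixed $\varepsilon$. The appendix of that paper builds an intermediate network of width $(d/\varepsilon)^{\OO(\varepsilon^{-3})}$ and, as written, treats only the corner $(e^{-C/d},1)^d$ of the unit cube, for a constant $C$. The proof below covers the entire cube, with an exponent of $d$ that does not depend on $\varepsilon$. Unlike his construction, ours is randomized; one draw succeeds with probability at least $1/2$.

\section{Conclusion}

Both width bounds follow from elementary identities: the product is a parabola along a suitable line, and it is an average of cosines on $[-1,1]^d$.

\textbf{One versus two hidden layers.}
A monomial of degree $D$ is $p_D$ with some inputs repeated. By Theorem \ref{thm:upper}, one hidden layer of width $\mathrm{poly}(D,\varepsilon^{-1})$ therefore approximates it on the unit cube. A second hidden layer can save at most a polynomial factor, even when $\varepsilon$ is polynomially small.

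\textbf{The critical size of the cube.}
Fix $L$ and $\varepsilon\in(0,1]$, and let $k=k_d>1$ vary with $d$. By (\ref{eq:lower}), approximating $p_d$ on $[-k,k]^d$ with polynomial width requires $k^d\le\mathrm{poly}(d)$. This condition is also sufficient: apply Theorem \ref{thm:upper} with accuracy $\varepsilon k^{-d}$, multiply the output by $k^d$, and add layers using $\sigma\circ\sigma=\sigma$. Polynomial width is thus possible exactly when $k_d=1+\OO(\frac{\ln d}{d})$.

\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app}

Since $k^{-d}p_d(\x)=p_d(\x/k)$, we may assume that $k=1$. For $\x\in[-1,1]^d$, define $\bth\in[0,\pi]^d$ by $\theta_j=\frac\pi2(1-x_j)$.

\subsection{The Product as an Expectation}

Let $W_1,\dots,W_d$ be independent, with $\PP(W_j=m)=4/(\pi m)^2$ for each odd integer $m$. These probabilities sum to one, by (\ref{eq:triangle}) at $\theta=0$.

\begin{lemma}\label{lem:cos}
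For every $\x\in[-1,1]^d$ we have $p_d(\x)=\EE\cos(\W^T\bth)$.
\end{lemma}

\begin{proof}
By (\ref{eq:triangle}), $\EE e^{\mathrm{i}W_j\theta_j}=1-2\theta_j/\pi=x_j$. Multiply over $j$, use independence, and take real parts.
\end{proof}

\subsection{From the Expectation to a Network}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Put $s=\lceil10/\varepsilon\rceil$ and $N=\lceil4ds^2\ln(2ds)\rceil$.

\medskip
\textit{Truncation.} Let $\V=\W$ if $|W_j|\le ds$ for all $j$, and let $\V=\mathbf{0}$ otherwise. Then $\|\V\|_1\le d^2s$, and
\begin{align*}
\PP(\V\ne\W)\le d\cdot\frac8{\pi^2}\sum_{m>ds}\frac1{m^2}\le\frac1s .
\end{align*}
By Lemma \ref{lem:cos}, the function $q(\bth)=\EE\cos(\V^T\bth)$ satisfies
\begin{align}\label{eq:one}
|p_d(\x)-q(\bth)|\le\frac2s .
\end{align}

\textit{Sampling.} Let $\V_1,\dots,\V_N$ be independent copies of $\V$, and set $q_N(\bth)=\frac1N\sum_{r=1}^N\cos(\V_r^T\bth)$. Divide $[0,\pi]^d$ into $(ds)^{2d}$ cubes of side $\pi/(ds)^2$. By (\ref{eq:hoeffding}), the probability that $|q-q_N|\ge1/s$ at the center of at least one cube is at most
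\begin{align*}
2(ds)^{2d}e^{-N/(2s^2)}\le2\cdot4^{-d}\le\frac12 .
\end{align*}
Fix a sample for which this does not happen. Both $q$ and $q_N$ are $d^2s$-Lipschitz in the maximum norm, and each point lies within $\pi/(2d^2s^2)$ of a center. Hence, on all of $[0,\pi]^d$,
\begin{align}\label{eq:two}
|q(\bth)-q_N(\bth)|\le\frac{1+\pi}s .
\end{align}

\textit{Interpolation.} Each $\V_r^T\bth$ lies in $J=[-\pi d^2s,\pi d^2s]$. Divide $J$ into $d^2s^2$ intervals of length $2\pi/s$, and let $\varphi$ interpolate the cosine linearly on each. The cosine is $1$-Lipschitz, so at a point $u$ that is a fraction $\lambda$ of the way along an interval,
\begin{align}\label{eq:three}
|\cos u-\varphi(u)|\le2\lambda(1-\lambda)\cdot\frac{2\pi}s\le\frac\pi s .
\end{align}
On $J$, the function $\varphi$ is a constant plus a linear combination of the $d^2s^2$ functions $\sigma(u-a)$, where $a$ runs over the left endpoints of the intervals. Since $\bth$ is affine in $\x$,
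\begin{align*}
f(\x)=\frac1N\sum_{r=1}^N\varphi(\V_r^T\bth)
\end{align*}
is computed on $[-1,1]^d$ by a shallow network. Counting one neuron for the constant, its width is $Nd^2s^2+1=\OO(d^3\varepsilon^{-4}\ln(2d/\varepsilon))$. Adding (\ref{eq:one}), (\ref{eq:two}) and (\ref{eq:three}) gives
\begin{align*}
|p_d(\x)-f(\x)|\le\frac{3+2\pi}s<\frac{10}s\le\varepsilon
\end{align*}
for every $\x\in[-1,1]^d$.
\end{proof}

\end{document}
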